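# Sharp non asymptotic bias bounds under negative association with application to probability weighted moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability weighted moments (PWMs) are expectations of monotone kernels evaluated at independent observations. Ben-Hamou, Naveau and Thomas (2023) estimate them by a median-of-means procedure, and extend their bounds to exchangeable, conditionally negatively associated samples. The extended bounds are centred at the mean of the kernel under the dependent law, which is no longer a functional of the marginal distribution. We determine how far apart the two targets can be.

For bounded monotone kernels of order $m$ and samples of size $n$, the largest gap is of exact order $\min\{1,\sqrt{m/n}\,\log m\}$. Thus monotone tests cannot distinguish $m$ of the observations from independent ones precisely when $m=o(n/\log^2 n)$. The upper bound requires only a moment of order larger than two. No estimator removes the logarithm: the worst-case minimax deviation at level $\delta$ is of order $\min\{1,\sqrt{m(\log^2 m+\log(1/\delta))/n}\}$. For PWMs, in contrast, the gap is at most of order $m/n$.

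## 1 Introduction

Let $F$ be a distribution function with finite mean, and let $X_1^*,\dots,X_m^*$ be independent and identically distributed (i.i.d.) according to $F$. Up to combinatorial factors, the PWMs of $F$ (Greenwood et al., 1979) are the expected order statistics $\theta_{k:m}(F)=E(X^*_{(k:m)})$. They belong to the family of functionals
$$\theta(F)=E\big(\Psi(X_1^*,\dots,X_m^*)\big),$$
where $\Psi$ is a *monotone kernel*, that is, a symmetric Borel function which is non-decreasing in each variable.

Building on Devroye et al. (2016) and Joly and Lugosi (2016), Ben-Hamou, Naveau and Thomas (2023) obtained sub-Gaussian estimators of such quantities. Their Proposition A.4 replaces independence of the sample $X_1,\dots,X_n$ by exchangeability and conditional negative association. The estimator then concentrates around
$$\theta=E\big(\Psi(X_1,\dots,X_m)\big).$$
However, the formulas for extreme value parameters involve $\theta(F)$, where $F$ is the common marginal. This raises the question studied here: how large can $\theta-\theta(F)$ be? Exchangeable indicators with non-positive correlations have correlations of size at most $1/(n-1)$. One might therefore expect a gap of order $1/n$ for fixed $m$. This is already false for $m=2$.

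The comparison results known to us concern narrower classes of functions. Shao (2000) compares negatively associated variables with independent copies for convex functions of sums, and Christofides and Vaggelatou (2004) do so for supermodular functions. These comparisons are one-sided. The inequality of Newman (1984) is two-sided, but applies to characteristic functions.

Finite de Finetti theorems cover all bounded functions, with an error of order $m^2/n$ (Diaconis and Freedman, 1980; see Gavalakis et al., 2024, for recent versions). They approximate the law of $(X_1,\dots,X_m)$ by a *mixture* of product measures, and do not compare it with $F^{\otimes m}$. Our main result can be read as a finite de Finetti theorem without mixing, for monotone test functions. It remains informative for $m$ much larger than $\sqrt n$.

Section 2 describes the setting. Section 3 gives the exact order of the gap and the resulting minimax rate. Section 4 shows that PWMs behave much better than general monotone kernels. The proofs are collected in Section 5.

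## 2 Median-of-means estimators under negative association

Throughout, $2\le m\le n$ and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line. A subscript indicates dependence on a parameter.

A vector $(X_1,\dots,X_n)$ is *negatively associated* (NA) if $\mathrm{cov}(g_1(X_A),g_2(X_B))\le0$ for all disjoint $A,B\subset[n]$ and all bounded non-decreasing Borel functions $g_1,g_2$. It is *conditionally negatively associated* (CNA) if, given the values of any subset of its coordinates, the remaining ones are almost surely NA (see Pemantle, 2000). The empty subset is allowed, so CNA implies NA.

We use the following facts from Joag-Dev and Proschan (1983).

- Negative association is preserved by concatenating independent vectors, and by applying non-decreasing functions to disjoint groups of coordinates.
- A uniformly random permutation of a fixed vector is NA.
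- A Gaussian vector with non-positive correlations is NA.

It follows from the definition that sums of NA variables satisfy the same Chernoff bounds as sums of independent ones.

For $\delta\in[\mathrm e^{-\lfloor n/m\rfloor},1)$, let $K=\lceil\log(1/\delta)\rceil$ and split $[n]$ into $K$ blocks of size at least $\lfloor n/K\rfloor$. Let $\hat\theta^{(j)}$ be the average of $\Psi(X_A)$ over the $m$-subsets $A$ of block $j$. The estimator $\hat\theta_n$ of Ben-Hamou et al. (2023) is the median of $\hat\theta^{(1)},\dots,\hat\theta^{(K)}$. Write $v_m=\mathrm{var}(\Psi(X_1,\dots,X_m))$.

**Proposition 2.1.** *For an exchangeable NA sample and a monotone kernel with $v_m<\infty$,*
$$\mathrm{pr}\Big(|\hat\theta_n-\theta|>2\mathrm e\sqrt{2mv_mK/n}\Big)\le2\delta .$$

Ben-Hamou et al. (2023) state this bound under CNA. Their argument uses Hoeffding's inequality $v_k/k\le v_m/m$ for the variances $v_k$ of $E(\Psi\mid X_1,\dots,X_k)$. That inequality can fail under dependence: the maximum of $(Z,-Z)$, with $Z$ standard normal, has $v_1=v_2>0$. We therefore include a short proof.

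## 3 Sharp bias and minimax bounds for monotone kernels

We first bound the gap from above. For $p\in[2,\infty]$, set
$$\sigma_p=\inf_{y\in\mathbb R}\Big\{\|\Psi(X_1,\dots,X_m)-y\|_p+\|\Psi(X^*_1,\dots,X^*_m)-y\|_p\Big\}.$$

**Proposition 3.1.** *Let $(X_1,\dots,X_n)$ be exchangeable and NA with marginal $F$, and let $\Psi$ be a monotone kernel of order $m$. If $p\in(2,\infty]$ and $\sigma_p<\infty$, then*
$$|\theta-\theta(F)|\le C_p\,\sigma_p\sqrt{\frac mn}\,\log m .\tag{3.1}$$
*If $\sigma_2<\infty$, then*
$$|\theta-\theta(F)|\le C\,\sigma_2\sqrt{\frac mn}\,\log n .\tag{3.2}$$

Together with Proposition 2.1, this gives a bound centred at the functional of $F$. With probability at least $1-2\delta$,
$$|\hat\theta_n-\theta(F)|\le2\mathrm e\sqrt{\frac{2mv_m\lceil\log(1/\delta)\rceil}{n}}+C_p\,\sigma_p\sqrt{\frac mn}\,\log m.\tag{3.3}$$

Our main result is that (3.1) is sharp for all $m$ and $n$, even for bounded kernels and CNA samples. Let $\Delta(m,n)$ be the supremum of $|\theta-\theta(F)|$ over exchangeable CNA samples of size $n$ and monotone kernels of order $m$ with values in $[0,1]$. Put
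$$\rho(m,n)=\min\Big\{1,\sqrt{m/n}\,\log m\Big\}.$$

**Proposition 3.2.** *For all $2\le m\le n$,*
$$c\,\rho(m,n)\le\Delta(m,n)\le C\,\rho(m,n).$$
*The same holds with NA in place of CNA. In particular, as $n\to\infty$, $\Delta(m_n,n)\to0$ if and only if $m_n=o(n/\log^2n)$.*

For $m=2$, the order $n^{-1/2}$ is attained by the Wilcoxon kernel $\mathbf 1\{x_1+x_2>1\}$. For large $m$, the logarithm in our construction is the product of two factors $\sqrt{\log m}$. The first comes from a maximum over polynomially many hidden perturbations of $F$. The second comes from repeating the construction on about $\log m$ dyadic portions of the upper tail.

**Remark 3.3.** Monotonicity cannot be dropped. In the CNA samples of Lemma 5.3(ii) below, each observation determines the same continuous latent variable. The law of $(X_1,X_2)$ is then singular with respect to $F^{\otimes2}$. This singularity only serves to obtain CNA: the integer parts of the sample in Lemma 5.5 form a finite-valued NA sample with the same gap.

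**Remark 3.4.** Proposition 3.2 shows that (3.2) is sharp when $n^\varepsilon\le m\le n/\log^2n$, for any fixed $\varepsilon>0$. We do not settle whether $\log n$ can be replaced by $\log m$ for smaller $m$ when only two moments are finite.

The next result shows that the second term in (3.3) is not a defect of the estimator. For a kernel $\Psi$, let $R_\Psi(n,\delta)$ be the infimum of those $t$ for which some estimator $\tilde\theta$ satisfies $\mathrm{pr}(|\tilde\theta-\theta(F)|>t)\le\delta$ for every exchangeable CNA sample of size $n$. The estimator may depend on $\Psi$ and $\delta$. Let $R(m,n,\delta)$ be the supremum of $R_\Psi(n,\delta)$ over monotone kernels of order $m$ with values in $[0,1]$.

**Proposition 3.5.** *For all $2\le m\le n$ and $\delta\in(0,1/8]$, up to universal constant factors,*
$$R(m,n,\delta)\asymp\min\Bigg\{1,\sqrt{\frac{m\big(\log^2m+\log(1/\delta)\big)}{n}}\Bigg\}.$$

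For i.i.d. samples, the inequality of Hoeffding (1963) for $U$-statistics gives this rate without the term $\log^2m$. Hence, when $n/\log^2n\le m=o(n)$, some monotone functionals can be estimated consistently from independent data, but not uniformly over exchangeable CNA data.

## 4 Bias bounds for probability weighted moments

The level sets of an order statistic depend on a single counting variable. This yields a much smaller gap, under a first moment assumption.

**Proposition 4.1.** *Let $(X_1,\dots,X_n)$ be exchangeable and NA, with a marginal $F$ of finite mean. Let $X_{(k:m)}$ be the $k$-th smallest of $X_1,\dots,X_m$. For all $k\in[m]$,*
$$\big|E(X_{(k:m)})-\theta_{k:m}(F)\big|\le\frac{m-1}{n-1}\,\big(\theta_{m:m}(F)-\theta_{1:m}(F)\big).$$

The proof is a standard use of Stein's method for the binomial distribution (Ehm, 1991; see Soon, 1996, for dependent indicators).

The tail index formula used by Ben-Hamou et al. (2023) involves $\theta_{1:1}(F)$, $\theta_{2:2}(F)$ and $\theta_{4:4}(F)$. When $F$ has finite variance, Propositions 2.1 and 4.1 show that the estimators of these three quantities keep their sub-Gaussian bounds under exchangeable NA sampling, up to an additive term of order $1/n$.

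## 5 Proofs

**Proof of Proposition 2.1.** We may assume $v_m>0$. Let $r=\lfloor n/(Km)\rfloor\ge n/(2Km)$. As in Hoeffding (1963), $\hat\theta^{(j)}$ is an average, over the orderings of block $j$, of means of $r$ kernel values on disjoint subsets. These values have non-positive covariances, so $\mathrm{var}(\hat\theta^{(j)})\le v_m/r$.

Put $t=2\mathrm e\sqrt{2mv_mK/n}$. Each event $\{\hat\theta^{(j)}>\theta+t\}$ has probability at most $1/(4\mathrm e^2)$. By NA, any intersection of these events has probability at most the product of their probabilities. So at least $K/2$ of them occur with probability at most $2^K(4\mathrm e^2)^{-K/2}\le\delta$. The lower tail is identical. ∎

### 5.1 The upper bound

We work on the arcsine scale $\alpha(u)=\arcsin\sqrt u$. If $U$ is uniform on $(0,1)$, then $\alpha(U)$ has density $f(y)=\sin(2y)\mathbf 1\{0<y<\pi/2\}$. Let $Y=(Y_1,\dots,Y_m)$ have density $f_m=f^{\otimes m}$, and write $Y+t=(Y_1+t,\dots,Y_m+t)$.

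**Lemma 5.1.** *Let $(X_1,\dots,X_n)$ be exchangeable and NA with marginal density $f$. One can couple $Y$ with a copy $\tilde X$ of $(X_1,\dots,X_m)$ and a variable $T\ge0$ independent of $Y$ in each of the following two ways, where $\mathcal G=\{\tilde X_i\le Y_i+T\text{ for all }i\le m\}$:*

*(a) $T=\sqrt{8\log n/n}$ and $\mathrm{pr}(\mathcal G^c)\le2/n$;*

*(b) $E(T^2)=(1+\log m)/n$ and $\mathrm{pr}(\mathcal G^c)\le m^2/n$.*

*Proof.* By Jensen's inequality, the relative entropy between Bernoulli laws satisfies
$$\mathrm{kl}(u,u')\ge-2\log\Big(\sqrt{uu'}+\sqrt{(1-u)(1-u')}\Big)=-2\log\cos\big(\alpha(u)-\alpha(u')\big)\ge\big(\alpha(u)-\alpha(u')\big)^2 .$$
Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered sample. Then $X_{(\lceil nu\rceil)}\le y$ if and only if at least $nu$ observations are at most $y$. The Chernoff bound thus gives, for $u\in(0,1]$, $x>0$ and either sign,
$$\mathrm{pr}\Big(\pm\big(X_{(\lceil nu\rceil)}-\alpha(u)\big)>x\Big)\le\mathrm e^{-nx^2}.\tag{5.1}$$

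(a) Take $Y_1,\dots,Y_n$ i.i.d. with density $f$, independent of $X$, and let $r_1,\dots,r_n$ be their ranks. By exchangeability, $\tilde X=(X_{(r_i)})_{i\le m}$ has the required law. Apply (5.1) to both samples with $x=\sqrt{2\log n/n}$. With probability at least $1-2/n$, we have $X_{(k)}\le\alpha(k/n)+x\le Y_{(k)}+2x$ for all $k\in[n]$.

(b) Take $U_1,\dots,U_m$ i.i.d. uniform, independent of $X$. Put $Y_i=\alpha(U_i)$ and $r_i=\lceil nU_i\rceil$. If the $r_i$ are distinct, set $\tilde X_i=X_{(r_i)}$. Otherwise, which has probability at most $m^2/n$, define $\tilde X$ using fresh indices drawn without replacement. Then $\tilde X$ has the required law.

Let $T'=\max_i(X_{(r_i)}-Y_i)_+$. By (5.1),
$$\mathrm{pr}(T'>x\mid Y)\le\min\{1,m\mathrm e^{-nx^2}\}.$$
The right side is the survival function of $\sqrt{(\log m+\mathcal E)/n}$, with $\mathcal E$ standard exponential. A conditional quantile coupling produces $T\ge T'$ having this law given $Y$. In particular, $T$ is independent of $Y$. ∎

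**Lemma 5.2.** *For $t\in\mathbb R$, let $D_t=\big(1-f_m(Y+t)/f_m(Y)\big)_+$. Then*
$$\|D_t\|_s\le C_s|t|\sqrt{m\log m}\quad(1\le s<2),\qquad\|D_t\|_2\le C|t|\sqrt{m\log n}+C\sqrt{m/n}.$$

*Proof.* Let $\kappa=m^{-1/2}$ if $s<2$, and $\kappa=n^{-1/2}$ if $s=2$. Since $D_t\le1$, we may assume $mt^2\log(\mathrm e/\kappa)\le1$.

The density $f$ is $2$-Lipschitz on $\mathbb R$, and $f(y)\ge\min\{y,\pi/2-y\}$. Put
$$\xi_i=\frac{f(Y_i+t)}{f(Y_i)}-1,\qquad\xi_i'=\xi_i\mathbf 1\{f(Y_i)>\kappa\},\qquad\xi_i''=(-\xi_i)_+\mathbf 1\{f(Y_i)\le\kappa\}.$$
Then $|\xi_i|\le2|t|/f(Y_i)$ and $0\le\xi_i''\le1$. Since $1+\xi_i\ge(1+\xi_i')(1-\xi_i'')$,
$$D_t\le\Big|1-\prod_i(1+\xi_i')\Big|+\sum_i\xi_i''.\tag{5.2}$$

The set $\{f>\kappa\}$ is an interval $(y_1,y_2)$ with $f(y_1)=f(y_2)$. Hence
$$|E\xi_1'|=\Big|\int_0^t\big(f(y_2+x)-f(y_1+x)\big)dx\Big|\le2t^2,\qquad E(\xi_1'^2)\le4t^2\int_{f>\kappa}\frac1f\le Ct^2\log\frac{\mathrm e}\kappa .$$
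The first term of (5.2) therefore has second moment
$$1-2(1+E\xi_1')^m+\big(1+2E\xi_1'+E(\xi_1'^2)\big)^m\le Cmt^2\log(\mathrm e/\kappa).$$

For the second term, subadditivity and concavity of $x\mapsto x^{s-1}$, together with independence, give
$$E\Big(\sum_i\xi_i''\Big)^s\le mE(\xi_1''^{\,s})+(mE\xi_1'')^s .\tag{5.3}$$
For $1\le s<2$, we have $E(\xi_1''^{\,s})\le2(2|t|)^s\kappa^{2-s}/(2-s)$, so (5.3) is at most $C_s(|t|\sqrt m)^s$. For $s=2$, we use $\xi_1''\le1$ and $\mathrm{pr}(f(Y_1)\le\kappa)\le2/n$, so (5.3) is at most $6m/n$. ∎

**Proof of Proposition 3.1.** Let $V_1,\dots,V_n$ be i.i.d. uniform and independent of $X$. The variables
$$X_i'=F(X_i-)+V_i\big(F(X_i)-F(X_i-)\big)$$
are uniform and satisfy $F^{-1}(X_i')=X_i$ almost surely. Each is non-decreasing in $(X_i,V_i)$, so they are exchangeable and NA. Passing to $\alpha(X_i')$ and transforming the kernel accordingly, we may assume that the marginal density is $f$ and that $\Psi$ is defined on $(0,\pi/2)^m$.

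Take either coupling of Lemma 5.1. Put $\gamma(y,t)=\mathrm{pr}(\mathcal G\mid Y=y,T=t)$ and
$$\omega=\mathbf 1_{\mathcal G}\min\Big\{1,\frac{f_m(Y+T)}{f_m(Y)}\Big\},\qquad\omega'=\gamma(Y-T,T)\min\Big\{1,\frac{f_m(Y-T)}{f_m(Y)}\Big\}.$$
On $\{\omega>0\}$, the point $Y+T$ lies in $(0,\pi/2)^m$ and dominates $\tilde X$. Monotonicity, followed by a change of variables at fixed $T$, gives
$$E\big(\omega\Psi(\tilde X)\big)\le E\big(\omega\Psi(Y+T)\big)=E\big(\omega'\Psi(Y)\big).$$
With $1/p+1/s=1$, Hölder's inequality yields
$$\theta-\theta(F)\le\|1-\omega\|_s\|\Psi(\tilde X)\|_p+\|1-\omega'\|_s\|\Psi(Y)\|_p .\tag{5.4}$$

We have $1-\omega\le D_T+\mathbf 1_{\mathcal G^c}$. Also,
$$1-\omega'=D_{-T}+(1-D_{-T})\big(1-\gamma(Y-T,T)\big).$$
The last product lies in $[0,1]$, and the same change of variables bounds its mean by $\mathrm{pr}(\mathcal G^c)$. Both $L^s$ norms in (5.4) are thus at most
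$$\eta=\max\{\|D_T\|_s,\|D_{-T}\|_s\}+\mathrm{pr}(\mathcal G^c)^{1/s}.$$

We now apply Lemma 5.2 conditionally on $T$.

- If $p>2$ and $m\le n^{(2-s)/4}$, then $(m^2/n)^{1/s}\le n^{-1/2}$. Coupling (b) gives $\eta\le C_p\sqrt{m/n}\log m$.
- If $p>2$ and $m>n^{(2-s)/4}$, then $\log n\le C_p\log m$. Coupling (a) gives the same bound.
- If $p=2$, coupling (a) gives $\eta\le C\sqrt{m/n}\log n$.

Subtracting a constant from $\Psi$ turns (5.4) into $\theta-\theta(F)\le\eta\sigma_p$. The reverse inequality follows by considering the sample $-X$ and the kernel $x\mapsto-\Psi(-x)$. ∎

### 5.2 Construction of exchangeable CNA samples

Fix integers $\ell,d\ge1$. Let $Z\in\mathbb R^\ell$ be centred Gaussian with unit variances and all correlations equal to $-1/\ell$. Its covariance matrix has smallest eigenvalue $1/\ell$, so $Z$ has a density. Let $W$ be an independent standard Gaussian vector in $\mathbb R^d$.

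Call a Borel function $h:\mathbb R\times\mathbb R^d\to\mathbb R$ *$\ell$-admissible* if
$$h(z,w)\le h(z',w')\quad\text{whenever}\quad z'-z\ge\|w'-w\|_\infty/\sqrt\ell .$$
Under this condition, the negative correlations of $Z$ outweigh the dependence created by sharing $W$. We prove this by the Gaussian interpolation argument of Pitt (1982) and Joag-Dev, Perlman and Pitt (1983).

**Lemma 5.3.** *Let $h$ be $\ell$-admissible and $X_i=h(Z_i,W)$ for $i\in[\ell]$.*

*(i) The vector $X$ is exchangeable and NA.*

*(ii) If $h$ is injective, then $X$ is CNA, both unconditionally and given $W=w$.*

*(iii) There is an injective $\ell$-admissible function $\iota_\ell$ with values in $[0,1/2]$.*

*(iv) Any $r$ coordinates of $Z$ are within total variation distance $2r/\ell$ of independent standard normal variables.*

*Proof.* (i) Exchangeability is clear. Take bounded non-decreasing functions of $X_A$ and $X_B$, with $A$ and $B$ disjoint, and view them as functions $g_1,g_2$ of $(z,w)\in\mathbb R^\ell\times\mathbb R^d$. Each is non-decreasing in every $z_i$. Each is also non-decreasing in every direction $(\ell^{-1/2}(1,\dots,1),u)$ with $\|u\|_\infty\le1$.

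Mollification preserves these properties, and $(Z,W)$ has a density. We may therefore assume that $g_1,g_2$ are smooth with bounded derivatives. Writing $\partial g=\sum_i\partial g/\partial z_i$, we obtain
$$\|\nabla_wg_k\|_2\le\|\nabla_wg_k\|_1\le\ell^{-1/2}\,\partial g_k,\qquad k=1,2.\tag{5.5}$$

Let $\zeta=(Z,W)$ have covariance matrix $\Sigma$, and let $\zeta_t=t\zeta+\sqrt{1-t^2}\,\zeta'$, with $\zeta'$ an independent copy. The Gaussian covariance identity reads
$$\mathrm{cov}\big(g_1(\zeta),g_2(\zeta)\big)=\int_0^1E\big\langle\nabla g_1(\zeta),\Sigma\nabla g_2(\zeta_t)\big\rangle\,dt .$$
As $A$ and $B$ are disjoint, the inner product equals
$$-\ell^{-1}\,\partial g_1(\zeta)\,\partial g_2(\zeta_t)+\big\langle\nabla_wg_1(\zeta),\nabla_wg_2(\zeta_t)\big\rangle .$$
This is non-positive by (5.5).

(ii) An injective Borel map has a Borel inverse on its image. For non-empty $A$, conditioning on $X_A$ therefore amounts to conditioning on $(Z_A,W)$. Given $Z_A$, the other coordinates of $Z$ are Gaussian. Their covariance matrix is the original one minus a non-negative multiple of the all-ones matrix, so they are NA. Applying the non-decreasing map $h(\cdot,W)$ preserves this. The same argument applies when $W=w$ is fixed from the start, including for empty $A$.

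(iii) The $2d$ linear forms $z\pm w_a/\sqrt\ell$ are admissible, and together they determine $(z,w)$. Enumerate as $(\lambda_k,q_k)_{k\ge1}$ all pairs made of one such form and one rational number. Set
$$\iota_\ell=\sum_{k\ge1}3^{-k}\mathbf 1\{\lambda_k>q_k\}.$$
Ternary expansions with digits in $\{0,1\}$ are unique, so $\iota_\ell$ is injective.

(iv) We may assume $r\le\ell/2$. The covariance matrix of the $r$ coordinates has eigenvalues $\mu_i\ge1/2$, and $\sum_i(\mu_i-1)^2\le r^2/\ell^2$. The relative entropy with respect to the standard normal law is $\frac12\sum_i(\mu_i-1-\log\mu_i)\le r^2/(2\ell^2)$. Pinsker's inequality concludes. ∎

**Lemma 5.4.** *Consider $J$ independent exchangeable CNA vectors, the $j$-th having its entries in an interval $I_j$. Suppose that $I_1,\dots,I_J$ are disjoint and increasingly ordered. Then a uniformly random permutation $X$ of their concatenation is exchangeable and CNA.*

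*Proof.* We first prove NA, using only that the vectors are exchangeable and NA. Let $G_i=j$ when $X_i\in I_j$. The label vector $G$ is a random permutation of a fixed vector, hence NA. Given $G$, the vector $X$ consists of independent NA vectors, so it is NA.

Let $g_1(X_A)$ and $g_2(X_B)$ be as in the definition of NA. By exchangeability within each vector, $E(g_1(X_A)\mid G)$ depends only on $G_A$. It is non-decreasing in $G_A$. Indeed, given two attainable label patterns on $A$, one below the other, the coordinates whose labels agree have the same joint law under both. They can be coupled to be equal, and the other coordinates are ordered because the intervals are. This function of finitely many patterns extends to a non-decreasing function on $\mathbb R^A$.

The same holds for $g_2$. Hence both terms in
$$\mathrm{cov}(g_1,g_2)=E\big(\mathrm{cov}(g_1,g_2\mid G)\big)+\mathrm{cov}\big(E(g_1\mid G),E(g_2\mid G)\big)$$
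are non-positive.

Given some coordinates of $X$, the others form a uniformly random permutation of the unrevealed parts of the $J$ vectors. These parts are conditionally independent, exchangeable and NA. The preceding argument applies to them. ∎

### 5.3 The lower bounds

Let $\Phi$ be the standard normal distribution function, and let $\tau_b(x)=\max\{-b,\min\{x,b\}\}$. We abbreviate $\rho(m,n)$ to $\rho$, and $\int\phi\,dH$ to $H\phi$.

**Lemma 5.5.** *There is a universal $m_0$ with the following property. For $m_0\le m\le n$, there exist a monotone kernel of order $m$ with values in $[0,1]$, an exchangeable CNA sample of size $n$ with marginal $F$, and a random vector $W$, such that:*

*(i) given $W=w$, the sample is exchangeable and CNA, with marginal denoted by $F_w$;*

*(ii) $|\theta-E\theta(F_W)|\le4m\log m/n$;*

*(iii) $E\theta(F_W)-\theta(F)\ge c\rho$, and $\mathrm{pr}\big(\theta(F_W)-\theta(F)\ge c\rho\big)\ge1/2$.*

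*Proof.* Throughout, $m$ is large, and $o(\cdot)$ refers to $m\to\infty$, uniformly in $n\ge m$.

*Step 1: the sample.* Set
$$J=\lfloor\tfrac15\log_2m\rfloor,\qquad M=2^J,\qquad b=\sqrt J .$$
Let $n_j=\lfloor n2^{-j}\rfloor$ for $2\le j\le J$, and $n_1=n-\sum_{j\ge2}n_j$. The proportions $\pi_j=n_j/n$ satisfy $2^{-j-1}\le\pi_j\le2^{1-j}$. Since $n_j\ge n/(2M)\ge M^4/2$, the integers
$$L_j=\Big\lfloor\frac{\sqrt{n_j}}{2bM}\Big\rfloor\quad\text{satisfy}\quad L_j\ge\frac{\sqrt n}{6bM^{3/2}}.\tag{5.6}$$

For $k\in[ML_j]$, let $a(k)\in[M]$ be congruent to $k$ modulo $M$. For $w\in\mathbb R^M$, define the thresholds
$$t_{j,k}(w)=\frac k{ML_j}-\frac{\tau_b(w_{a(k)})}{\sqrt{n_j}} .$$
The perturbation is at most half the spacing $1/(ML_j)$, so they are non-decreasing in $k$. With $e_j=\sum_{j'<j}(ML_{j'}+1)$, put
$$h_j(z,w)=e_j+\#\{k:z>t_{j,k}(w)\}+\iota_{n_j}(z,w).$$
This function is $n_j$-admissible, with values in $[e_j,e_{j+1})$. It is injective because its fractional part is.

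For each $j$, apply Lemma 5.3 to $h_j$ with $\ell=n_j$ and a latent vector $W_j\in\mathbb R^M$, independently over $j$. Permute the $n$ resulting variables uniformly at random, and let $W=(W_1,\dots,W_J)$. By Lemmas 5.3 and 5.4, the sample is exchangeable and CNA, and (i) holds.

We can write $X_i=h_{G_i}(Z_i,W_{G_i})$, where $G_i$ is the label of $X_i$ and $(G_i,Z_i)_{i\le n}$ is independent of $W$. Let $(G,Z)$ have law $\nu=\pi\otimes\mathcal N(0,1)$. Then $F_w$ is the law of $h_G(Z,w_G)$, and $F$ is the law of $h_G(Z,W'_G)$, where $W'$ is an independent copy of $W$.

*Step 2: proof of (ii).* Drawing $m$ times with or without replacement from $n$ objects of $J$ types gives laws within total variation distance $2Jm/n$ (Diaconis and Freedman, 1980, Theorem 4). If $r_j$ of the first $m$ labels equal $j$, Lemma 5.3(iv) contributes a further $\sum_j2r_j/n_j$, whose mean is $2Jm/n$. So the law of $(G_i,Z_i)_{i\le m}$ is within $4Jm/n$ of $\nu^{\otimes m}$. Under $\nu^{\otimes m}$, the $X_i$ would be i.i.d. with law $F_W$ given $W$. This proves (ii) for every kernel with values in $[0,1]$.

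*Step 3: the kernel.* For $j\in[J]$ and $a\in[M]$, define the non-decreasing functions
$$\phi_{j,a}(x)=\frac1{L_j}\sum_{l=0}^{L_j-1}\mathbf 1\{x\ge e_j+a+lM\},$$
$$S(x_1,\dots,x_m)=\sum_{j=1}^J\frac1{\sqrt{Jm\pi_j}}\,\max_{a\in[M]}\sum_{i=1}^m\big(\phi_{j,a}(x_i)-F\phi_{j,a}\big).$$
Then $\Psi=(\tau_{15}(S)+15)/30$ is a monotone kernel with values in $[0,1]$.

Consider $x=h_G(Z,w_G)$. We have $\phi_{j,a}(x)=1$ if $G>j$, and $\phi_{j,a}(x)=0$ if $G<j$. If $G=j$, then $L_j\phi_{j,a}(x)$ counts the $l$ with $Z>t_{j,a+lM}(w_j)$, and this threshold lies in $[l/L_j,(l+2)/L_j]$. Setting
$$\psi_j(G,Z)=\mathbf 1\{G>j\}+\mathbf 1\{G=j\}\min\{Z_+,1\},$$
we obtain, for all $a$ and $w$,
$$\big|\phi_{j,a}\big(h_G(Z,w_G)\big)-\psi_j(G,Z)\big|\le\frac2{L_j}\mathbf 1\{G=j\}.\tag{5.7}$$

*Step 4: the kernel under product measures.* Let $H$ be $F$ or one of the $F_w$. Realize an i.i.d. sample $\xi=(\xi_1,\dots,\xi_m)$ from $H$ using i.i.d. pairs $(G_i^*,Z_i^*)$ of law $\nu$, as in Step 1. When $H=F$, each $\xi_i$ uses its own copy of $W$. Define
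$$S_0=\sum_{j=1}^J\frac1{\sqrt{Jm\pi_j}}\sum_{i=1}^m\big(\psi_j(G_i^*,Z_i^*)-\nu\psi_j\big),\qquad\mu(H)=\sum_{j=1}^J\sqrt{\frac m{J\pi_j}}\,\max_a\,(H-F)\phi_{j,a}.$$
The law of $S_0$ does not depend on $H$, and
$$E(S_0^2)\le\frac1J\sum_{g=1}^J\pi_g\Big(\sum_{j\le g}\pi_j^{-1/2}\Big)^2\le\frac4{(1-2^{-1/2})^2}<49 .$$
Hence $\mathrm{pr}(|S_0|\le14)\ge3/4$. The function $\Lambda(x)=E(\tau_{15}(S_0+x)+15)/30$ takes values in $[0,1]$, is $1$-Lipschitz, and satisfies
$$\Lambda(x)-\Lambda(0)\ge\min\{x,1\}/40\qquad\text{for }x\ge0.\tag{5.8}$$

Let $Q_{j,a}$ be the sum $\sum_i(\phi_{j,a}(\xi_i)-\psi_j(G_i^*,Z_i^*))$ minus its mean. Then
$$\sum_i\big(\phi_{j,a}(\xi_i)-F\phi_{j,a}\big)=\sum_i\big(\psi_j(G_i^*,Z_i^*)-\nu\psi_j\big)+m(H-F)\phi_{j,a}+Q_{j,a}.$$
By (5.7), $E(Q_{j,a}^2)\le4m\pi_j/L_j^2$, so $E\max_a|Q_{j,a}|\le2\sqrt{Mm\pi_j}/L_j$. Using (5.6), $M^5\le m$ and $\sqrt{m/n}\le\rho$, we get
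$$E\big|S(\xi)-S_0-\mu(H)\big|\le\sum_{j=1}^J\frac{2\sqrt M}{\sqrt J\,L_j}\le\frac{12JM^2}{\sqrt n}\le12Jm^{-1/10}\rho=o(\rho).$$
Since $\mu(F)=0$, it follows that, uniformly in $w$,
$$\theta(F_w)-\theta(F)=\Lambda\big(\mu(F_w)\big)-\Lambda(0)+o(\rho).\tag{5.9}$$

*Step 5: proof of (iii).* We have
$$F_w\phi_{j,a}=\sum_{g>j}\pi_g+\pi_j\,\Gamma_{j,a}\Big(\frac{\tau_b(w_{j,a})}{\sqrt{n_j}}\Big),\qquad\Gamma_{j,a}(x)=\frac1{L_j}\sum_{l=0}^{L_j-1}\Phi\Big(x-\frac{a+lM}{ML_j}\Big).$$
On $[-1/2,1/2]$, which contains every argument that occurs, $1/8\le\Gamma_{j,a}'\le1/2$. Moreover, $F\phi_{j,a}=E(F_W\phi_{j,a})$ and $E\tau_b(W_{j,a})=0$. Therefore
$$|(F_w-F)\phi_{j,a}|\le\frac{\pi_jb}{\sqrt{n_j}}\ \text{ for all }w,\qquad(F_w-F)\phi_{j,a}\ge\frac{\pi_jb}{8\sqrt{n_j}}\ \text{ if }w_{j,a}\ge b .$$
The normalization was chosen so that, for every $j$,
$$\sqrt{\frac m{J\pi_j}}\cdot\frac{\pi_jb}{\sqrt{n_j}}=\sqrt{\frac mn}.$$
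Thus $|\mu(F_W)|\le J\sqrt{m/n}$ always, and $\mu(F_W)\ge J\sqrt{m/n}/8$ on the event
$$\Omega=\{\max_aW_{j,a}\ge b\text{ for all }j\in[J]\}.$$
Since $\log2>1/2$,
$$\mathrm{pr}(\Omega^c)\le J\exp\big(-2^J\Phi(-\sqrt J)\big)=o(1).$$

Now $\frac14\log m\le J\le\log m$. By (5.8) and (5.9), the difference $\theta(F_W)-\theta(F)$ is at least $\rho/1280-o(\rho)$ on $\Omega$, and at least $-\rho-o(\rho)$ everywhere. This proves (iii). ∎

**Proof of Proposition 3.2.** The upper bound, for NA samples, follows from (3.1) with $p=\infty$ and from $|\theta-\theta(F)|\le1$. We prove the lower bound for CNA samples.

*The case $m=2$.* Put $\lambda=8\pi\lceil\sqrt n\rceil$. Define
$$\beta(\tfrac12+x)=\frac{\sin\lambda x+\cos\lambda x-1}{4\lambda}\quad\text{for }|x|\le\tfrac14,$$
and $\beta=0$ elsewhere. This function is continuous, with $|\beta'|\le1/2$ almost everywhere and $|\beta|\le1/(30\sqrt n)$. For $w\in\mathbb R$, $F_w(x)=x+\tau_1(w)\beta(x)$ is thus a strictly increasing distribution function on $[0,1]$.

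Let $h(z,w)=F_w^{-1}(\Phi(z))$. For $x\in(0,1)$, we have $h(z,w)>x$ if and only if $z>\Phi^{-1}(F_w(x))$. This threshold depends on $w$ only when $x\in[1/4,3/4]$. In that case $F_w(x)\in[1/4,3/4]$, where $\Phi^{-1}$ is $4$-Lipschitz. The threshold is therefore $n^{-1/2}$-Lipschitz in $w$, and $h$ is $n$-admissible.

By Lemma 5.3(i), the sample $X_i=h(Z_i,W)$ is exchangeable and NA, and its marginal $F$ is uniform. For $\Psi=\mathbf 1\{x_1+x_2>1\}$ we have $\theta(F)=1/2$, and direct integration gives
$$1-\theta(F_w)=\int_0^1F_w(1-x)F_w'(x)\,dx=\frac12+2\tau_1(w)\int\beta+\frac{\tau_1(w)^2}{32\lambda}.$$
Averaging over $W$ and using Lemma 5.3(iv), we obtain $\theta(F)-\theta\ge c/\sqrt n-4/n$.

The functions $(\lfloor rh\rfloor+\iota_n)/r$ are injective and admissible, and converge uniformly to $h$ as $r\to\infty$. They produce exchangeable CNA samples. The line $x_1+x_2=1$ is null for both the law of $(X_1,X_2)$ and $F^{\otimes2}$, so the corresponding gaps converge. Hence $\Delta(2,n)\ge c/\sqrt n-4/n$.

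A random permutation of $(1,0,\dots,0)$, with the kernel $\mathbf 1\{\min(x_1,x_2)>0\}$, shows that $\Delta(2,n)\ge n^{-2}$. Together these bounds give $\Delta(2,n)\ge c/\sqrt n$ for all $n\ge2$.

*General $m$.* Averaging a kernel of order $m'\le m$ over the $m'$-subsets of $[m]$ changes neither $\theta$ nor $\theta(F)$. So $\Delta(m,n)$ is non-decreasing in $m$. The case $m=2$ therefore proves the claim for $m$ below any universal constant.

If $m\ge m_0$ and $m\log^2m\le n$, Lemma 5.5 gives
$$\Delta(m,n)\ge c\rho-\frac{4m\log m}n\ge\Big(c-\frac4{\log m}\Big)\rho,$$
which suffices for large $m$.

Finally, suppose that $m$ is large and $m\log^2m>n$. Let $m'$ be the largest integer with $m'\log^2m'\le n$. Then $m'<m$ and $\rho(m',n)\ge c$, so $\Delta(m,n)\ge\Delta(m',n)\ge c$. ∎

**Proof of Proposition 3.5.** If $\lceil\log(2/\delta)\rceil\le n/m$, the upper bound follows from (3.3) at level $\delta/2$, with $v_m\le1/4$ and $\sigma_\infty\le1$, together with $R\le1$. Otherwise the claimed rate is of constant order, and $R\le1$ suffices.

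For the term in $\log m$, let $m\ge m_0$ and take the kernel and sample of Lemma 5.5. Suppose that $\tilde\theta$ has accuracy $t$ at level $\delta$ for every exchangeable CNA law. Then $|\tilde\theta-\theta(F)|\le t$ with probability at least $7/8$. By Lemma 5.5(i), also $|\tilde\theta-\theta(F_W)|\le t$ with probability at least $7/8$. These two events meet the event in Lemma 5.5(iii), so $2t\ge c\rho$.

The term in $\log(1/\delta)$ comes from the usual two-point argument with i.i.d. Bernoulli samples. Take $\Psi=\mathbf 1\{\max_ix_i>0\}$ and the parameters
$$u_0=\frac1{4m},\qquad u_1=(1+x)u_0,\qquad x=\min\Big\{1,\sqrt{\frac{m\log(1/\delta)}{2n}}\Big\}.$$
The values $1-(1-u_i)^m$ differ by at least $x/8$. Also, $n\,\mathrm{kl}(u_1,u_0)\le nx^2/(2m)\le\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two error probabilities of any test sum to at least
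$$\tfrac12\exp\big(-n\,\mathrm{kl}(u_1,u_0)\big)\ge\tfrac12\delta^{1/4}>2\delta .$$
Thus $R(m,n,\delta)\ge x/16$. This bound also absorbs the term in $\log m$ when $m<m_0$. ∎

### 5.4 Order statistics

**Proof of Proposition 4.1.** Fix $t$ with $u=F(t)\in(0,1)$. Write $\bar u=1-u$ and $w_r=1-u^r-\bar u^r$. Let $I_i=\mathbf 1\{X_i\le t\}$, $N=\sum_{i\le m}I_i$ and $N'=N-I_1$. Let $N^*$ be binomial with parameters $m$ and $u$.

By Ehm (1991), the equation
$$u(m-j)g(j+1)-\bar u\,j\,g(j)=\mathbf 1\{j\ge k\}-\mathrm{pr}(N^*\ge k),\qquad0\le j\le m,$$
has a solution satisfying $|g(j+1)-g(j)|\le w_{m+1}/((m+1)u\bar u)$ for $1\le j<m$. Taking expectations at $j=N$ and using exchangeability,
$$\mathrm{pr}(N\ge k)-\mathrm{pr}(N^*\ge k)=mu\bar u\,\big\{E(g(N'+1)\mid I_1=0)-E(g(N'+1)\mid I_1=1)\big\}.$$

By NA, the law of $N'$ given $I_1=0$ stochastically dominates its law given $I_1=1$. The difference of their means is
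$$-\frac{(m-1)\,\mathrm{cov}(I_1,I_2)}{u\bar u}\le\frac{m-1}{n-1},$$
because $\mathrm{var}(\sum_{i\le n}I_i)\ge0$. A monotone coupling of the two laws now gives
$$\big|\mathrm{pr}(X_{(k:m)}\le t)-\mathrm{pr}(X^*_{(k:m)}\le t)\big|\le\frac{m-1}{n-1}\cdot\frac{m\,w_{m+1}}{m+1}\le\frac{m-1}{n-1}\,w_m .$$
For the last step, note that a non-constant binary word of length $m+1\ge3$ stays non-constant under at least $m$ of its one-letter deletions. Hence $mw_{m+1}\le(m+1)w_m$.

The bound is trivial when $F(t)\in\{0,1\}$. Integrating over $t$ concludes, since
$$\int\big(1-F(t)^m-(1-F(t))^m\big)\,dt=\theta_{m:m}(F)-\theta_{1:m}(F).\qquad∎$$

## References

Ben-Hamou, A., Naveau, P. and Thomas, M. (2023). Robust and non asymptotic estimation of probability weighted moments with application to extreme value analysis. arXiv:2306.10806.

Christofides, T. C. and Vaggelatou, E. (2004). A connection between supermodular ordering and positive/negative association. *J. Multivariate Anal.* 88, 138–151.

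Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8, 745–764.

Ehm, W. (1991). Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett.* 11, 7–16.

Gavalakis, L., Johnson, O. and Kontoyiannis, I. (2024). Finite de Finetti bounds in relative entropy. arXiv:2407.12921.

Greenwood, J. A., Landwehr, J. M., Matalas, N. C. and Wallis, J. R. (1979). Probability weighted moments: definition and relation to parameters of several distributions expressable in inverse form. *Water Resour. Res.* 15, 1049–1054.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Joag-Dev, K., Perlman, M. D. and Pitt, L. D. (1983). Association of normal random variables and Slepian's inequality. *Ann. Probab.* 11, 451–455.

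Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. *Stochastic Process. Appl.* 126, 3760–3773.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes Monogr. Ser. 5, 127–140.

Pemantle, R. (2000). Towards a theory of negative dependence. *J. Math. Phys.* 41, 1371–1390.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10, 496–499.

Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* 13, 343–356.

Soon, S. Y. T. (1996). Binomial approximation for dependent indicators. *Statist. Sinica* 6, 703–714.

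Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
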